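# SHARP ERROR BOUNDS FOR THE KUHN-TUCKER CONDITIONS IN SMOOTH PSEUDO-CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian proved that a Kuhn-Tucker point is a global minimum when the objective is pseudo-convex and the constraints are quasi-convex. For functions with uniformly continuous gradients on an open convex set, we strengthen this to an explicit inequality. It bounds the possible improvement of the objective when the Kuhn-Tucker conditions hold approximately and the constraints are relaxed. The bound does not depend on the dimension and needs no constraint qualification. On the whole space it is best possible, up to absolute constants in the bound and in the moduli of continuity, whenever the gradients at the given point are nonzero and do not span the space. For Lipschitz gradients on the whole space and small errors, the two terms of the classical convex estimate acquire factors of order $\kappa^{1/2}$ and $\kappa^{3/2}$, where $\kappa$ is a condition number. Neither exponent can be lowered.

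## 1. Introduction

Let $C$ be an open convex subset of the Euclidean space $E^m$. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. A function $f$ is *quasi-convex* on $C$ if its sublevel sets are convex. For differentiable $f$ this gives, for $x^1,x^2\in C$,

$$f(x^2)\le f(x^1)\quad\text{implies}\quad (x^2-x^1)'\nabla f(x^1)\le 0. \tag{1.1}$$

A differentiable $f$ is *pseudo-convex* if (1.1) holds with both inequalities strict. Such a function is quasi-convex [12, Property 2].

By a *modulus* we mean a concave increasing bijection $\omega$ of $[0,\infty)$. A modulus is subadditive and satisfies

$$\omega(D)\min\{1,t/D\}\le\omega(t)\le\omega(D)\max\{1,t/D\}\qquad(t\ge0,\ D>0). \tag{1.2}$$

We say that $f$ *has modulus* $\omega$ if $|\nabla f(x^1)-\nabla f(x^2)|\le\omega(|x^1-x^2|)$ on $C$. Every function with a uniformly continuous gradient on $C$ has a modulus.

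We consider the program

$$\min_{x\in C}\{\theta(x)\mid g_i(x)\le0,\ i=1,\dots,n\},$$

with Lagrangian $\psi(x,y)=\theta(x)+y'g(x)$. The Kuhn-Tucker conditions at $x^0$ are

$$\nabla_x\psi(x^0,y)=0,\qquad y'g(x^0)=0,\qquad g(x^0)\le0,\qquad y\ge0. \tag{1.3}$$

Mangasarian [12, Theorem 1], following Arrow and Enthoven [2], showed that (1.3) makes $x^0$ optimal if $\theta$ is pseudo-convex and the $g_i$ are quasi-convex.

For convex data more is true. Let $x^0\in C$ and $y\ge0$ be arbitrary, and let $x\in C$ satisfy

$$|x-x^0|\le r,\qquad g_i(x)\le g_i(x^0)+u_i,\quad i=1,\dots,n, \tag{1.4}$$

where $r>0$ and $u\ge0$. Convexity of $\psi(\cdot,y)$ gives

$$\theta(x^0)-\theta(x)\le r|\nabla_x\psi(x^0,y)|+y'u. \tag{1.5}$$

This inequality contains the sufficiency of (1.3), and it also yields stopping rules and exact penalties. It fails for pseudo-convex programs, as the example in [12, Theorem 2(b)] shows. We shall determine what takes its place.

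Later work on Mangasarian's theorem has mostly varied its hypotheses. Hanson [6] introduced the condition now called invexity, and Martin [13] characterized the programs whose Kuhn-Tucker points are all optimal. Other sufficiency results use a convex feasible set [11], boundary conditions in the plane [3], second-order pseudo-convexity [8], or further variants of quasi-convexity [1], [10]. These do not provide a substitute for (1.5) in Mangasarian's class.

The closest quantitative result known to us is an estimate of Nesterov [14], which is the basis of normalized gradient methods; see also [7], [9], [15]. If $x$ lies within distance $s$ of the tangent hyperplane to the level set of $\theta$ at $x^0$, then $\theta(x^0)$ is at most the maximum of $\theta$ on the ball of radius $s$ about $x$. In terms of data at $x^0$, this gives

$$\theta(x^0)-\theta(x)\le s\,\bigl(|\nabla\theta(x^0)|+\omega(r)+\omega(s)\bigr). \tag{1.6}$$

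Property 2 below improves (1.6) by a factor that is unbounded as $r$ grows. Theorem 1 combines it with an estimate for the constraints to give the substitute for (1.5). Theorem 2 shows that this substitute has the right order whenever the gradients are nonzero and do not span $E^m$. Theorem 3 treats Lipschitz gradients. Theorem 4 shows that, for continuously differentiable data, (1.3) is equivalent to the exactness of a penalty on compact sets.

## 2. Properties of smooth quasi-convex functions and applications

We first prove inequalities for a single function and apply them to the program. We then construct extremal examples and give two applications.

In Properties 0 to 2, $f$ is differentiable and quasi-convex on $C$, the points $x^0$ and $x$ lie in $C$, and

$$a=\nabla f(x^0)\ne0,\qquad \alpha=|a|,\qquad \nu=a/\alpha,\qquad |x-x^0|\le r.$$

The first property is classical [2], [4].

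**PROPERTY 0.** *If $a'(x-x^0)\ge0$, then $f(x)\ge f(x^0)$. In particular, a differentiable quasi-convex function with no critical point in $C$ is pseudo-convex.*

*Proof.* If $f(x)<f(x^0)$, then $f(x+\tau a)<f(x^0)$ for small $\tau>0$. By (1.1), $a'(x-x^0)\le-\tau\alpha^2<0$. ∎

**PROPERTY 1.** *Let $f$ have modulus $\omega$. Suppose that $C$ contains the closed ball of radius $R>0$ about $x^0$, and that $\omega(R)\le\alpha/2$. Then*

$$a'(x-x^0)\le 2\max\{1,r/R\}\,\bigl(f(x)-f(x^0)\bigr)_+. \tag{2.1}$$

*Proof.* Put $h=x-x^0$. We may assume that $a'h>0$, so that $f(x)\ge f(x^0)$. Let

$$\rho=\min\{1,R/r\},\qquad z=x^0+\rho h,\qquad \bar z=z-\rho(\nu'h)\nu.$$

Quasi-convexity gives $f(z)\le f(x)$, and Property 0 gives $f(\bar z)\ge f(x^0)$. Both points lie in the ball, where $\nu'\nabla f\ge\alpha/2$. Hence

$$f(x)-f(x^0)\ge f(z)-f(\bar z)\ge\tfrac12\rho\,a'h.\qquad∎$$

The next property is the main step. For $\lambda=1$ it is (1.6) up to a constant, and the gain comes from taking $\lambda$ small.

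**PROPERTY 2.** *Let $f$ have modulus $\omega$. Suppose that $C$ contains every point at distance at most $\delta$ from the segment $[x^0,x]$, where $0<\delta\le\infty$. Let $s\ge0$ satisfy $\nu'(x-x^0)\ge-s$. Then*

$$f(x^0)-f(x)\le 3s\left[\frac{\alpha+20\,\omega(s)}{\lambda}+\omega(\lambda r)\right] \tag{2.2}$$

*for every $\lambda\in(0,1]$ with $\lambda\delta\ge5s$.*

*Proof.* The case $s=0$ is Property 0. We may therefore assume that $s>0$ and $f(x)<f(x^0)=0$. We approach $x$ by repeated halving and show that the bound on the derivative in the direction $\nu$ essentially doubles at each step.

For $j\ge0$ and $0\le\tau\le\delta$, put

$$p^j=x+2^{-j}(x^0-x),\qquad q_j(\tau)=f(p^j+\tau\nu),\qquad G_j=\nu'\nabla f(p^j).$$

Thus $G_0=\alpha$. By quasi-convexity and Property 0,

$$q_j(0)\le0,\qquad q_j(\tau)\ge0\quad\text{for }\tau\ge s. \tag{2.3}$$

Let $s<\tau\le\delta/2$. The point $p^{j+1}+\tau\nu$ is the midpoint of $x$ and $p^j+2\tau\nu$, and $f(x)<0\le q_j(2\tau)$. Using quasi-convexity, (2.3) and the concavity of $\omega$, we obtain

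$$q_{j+1}(\tau)\le q_j(2\tau)\le 2\tau G_j+\int_0^{2\tau}\omega(t)\,dt\le2\tau\bigl(G_j+\omega(\tau)\bigr).$$

On the other hand, (2.3) gives

$$q_{j+1}(\tau)\ge q_{j+1}(\tau)-q_{j+1}(s)\ge(\tau-s)\bigl(G_{j+1}-\omega(\tau)\bigr).$$

It follows that

$$G_{j+1}\le\frac{\tau}{\tau-s}\,\bigl(2G_j+3\omega(\tau)\bigr). \tag{2.4}$$

Choose the integer $J\ge0$ with $2^{-J-1}<\lambda\le2^{-J}$. For $j<J$ apply (2.4) with

$$\tau=\tau_j=s\bigl(1+4(4/3)^j\bigr).$$

This is permitted because $2\tau_j\le5s2^J\le5s/\lambda\le\delta$. Writing $H_j=2^{-j}(G_j)_+$ and using (1.2), we find

$$H_{j+1}\le\Bigl(1+\tfrac14(3/4)^j\Bigr)\Bigl(H_j+\tfrac32\,2^{-j}\,\frac{\tau_j}{s}\,\omega(s)\Bigr).$$

The product of the first factors over all $j\ge0$ is at most $e$, and $\sum_{j\ge0}2^{-j}\tau_j/s=14$. Therefore

$$G_J\le 2^Je\bigl(\alpha+21\omega(s)\bigr)\le\frac{3\alpha+58\omega(s)}{\lambda}. \tag{2.5}$$

Finally, $f(x+s\nu)\ge0$ by Property 0, and every point of $[x,x+s\nu]$ is within distance $2\lambda r+s$ of $p^J$. Hence

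$$-f(x)\le f(x+s\nu)-f(x)\le s\bigl(G_J+2\omega(\lambda r)+\omega(s)\bigr).$$

Together with (2.5), this proves (2.2). ∎

We return to the program, and write

$$a_0=\nabla\theta(x^0),\qquad a_i=\nabla g_i(x^0)\quad(i\ge1),\qquad\alpha_i=|a_i|\quad(i\ge0).$$

If $\theta$ is pseudo-convex and $a_0=0$, then $x^0$ minimizes $\theta$ on all of $C$ and there is nothing to estimate. In the remaining case quasi-convexity of $\theta$ suffices.

**THEOREM 1.** *Let $\theta,g_1,\dots,g_n$ be quasi-convex on the open convex set $C$, with moduli $\omega_0,\dots,\omega_n$, and let $a_0\ne0$. Let $x\in C$ satisfy (1.4), and suppose that $C$ contains every point at distance at most $\delta$ from $[x^0,x]$, where $0<\delta\le\infty$. For any $y\ge0$ put*

$$R_i=\min\{\delta,\ \omega_i^{-1}(\alpha_i/2)\},$$

$$s=s(y)=\frac1{\alpha_0}\Bigl[\,r\Bigl|a_0+\sum_{i=1}^n y_ia_i\Bigr|+2\sum_{i\ge1,\ a_i\ne0}\max\{1,r/R_i\}\,y_iu_i\Bigr]. \tag{2.6}$$

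*Then, for every $\lambda\in(0,1]$ with $\lambda\delta\ge5s$,*

$$\theta(x^0)-\theta(x)\le3s\left[\frac{\alpha_0+20\,\omega_0(s)}{\lambda}+\omega_0(\lambda r)\right]. \tag{2.7}$$

*Proof.* Put $h=x-x^0$. For each $i\ge1$ with $a_i\neq0$, Property 1 gives $a_i'h\le2\max\{1,r/R_i\}u_i$. Hence

$$a_0'h=\Bigl(a_0+\sum_i y_ia_i\Bigr)'h-\sum_i y_i\,a_i'h\ge-\alpha_0s.$$

Now apply Property 2 to $\theta$. ∎

If (1.3) holds and $x$ is feasible, we may take $u_i=0$ whenever $y_i>0$. Then $s=0$, and (2.7) is Mangasarian's conclusion. In general, the first term of (2.6) measures the failure of stationarity. The second measures both the failure of complementarity at $x^0$ and the infeasibility of $x$.

When $C=E^m$ we take $\delta=\infty$, and every $\lambda\in(0,1]$ is allowed. Define

$$B(\alpha,\omega,r,s)=\inf_{0<\lambda\le1}\left[\frac{\alpha+20\,\omega(s)}{\lambda}+\omega(\lambda r)\right],\qquad s^*=\inf_{y\ge0}s(y).$$

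Theorem 1 then gives

$$\theta(x^0)-\theta(x)\le3s^*B(\alpha_0,\omega_0,r,s^*). \tag{2.8}$$

We now construct functions for which (2.8) is attained up to a constant. From here on, $K$ and $c$ denote positive absolute constants, whose values may change from one occurrence to the next.

The functions are specified by their level curves. Let $\varphi(\xi,t)$ be a $C^\infty$ function on $E^2$ that is concave in $\xi$, with $\inf\varphi_t>0$ and $|\varphi_\xi|\le K$. The equation

$$\varphi(\xi,f(\xi,\eta))=\eta \tag{2.9}$$

defines a $C^\infty$ function $f$ on $E^2$. Its sublevel sets $\{\eta\le\varphi(\xi,t)\}$ are convex. Implicit differentiation gives

$$\nabla f=\frac{(-\varphi_\xi,1)'}{\varphi_t},\qquad
\|\nabla^2f\|\le K\left(\frac{|\varphi_{\xi\xi}|}{\varphi_t}+\frac{|\varphi_{\xi t}|}{\varphi_t^2}+\frac{|\varphi_{tt}|}{\varphi_t^3}\right). \tag{2.10}$$

By Property 0, $f$ is pseudo-convex.

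Fix a convex $C^\infty$ function $\mu\ge1$ that is constant for $\xi\le1$ and equals $\xi$ for $\xi\ge2$. A symmetric mollification of $\max\{\xi,3/2\}$ will do. Put

$$\Phi(\xi,t)=\xi-\mu(\xi)+t+(\mu(\xi)-1)\tanh t.$$

The coefficient of $\mu$ is negative, so $\Phi$ is concave in $\xi$. Moreover,

$$\Phi_t=1+(\mu-1)\operatorname{sech}^2t\ge1,\qquad |\Phi_\xi|+|\Phi_{\xi\xi}|+|\Phi_{\xi t}|\le K,\qquad|\Phi_{tt}|\le2\Phi_t, \tag{2.11}$$

and

$$\Phi(\xi,t)=t+(\xi-1)\tanh t\qquad\text{for }\xi\ge2. \tag{2.12}$$

Thus the level curves are straight but not parallel in the region $\xi\ge2$. This device is familiar from [2]. What we need in addition is control of the derivatives on the whole plane.

**PROPERTY 3.** *Let $\omega$ be a modulus, $\alpha>0$ and $R=\omega^{-1}(\alpha/2)$. There is a pseudo-convex $C^\infty$ function $f$ on $E^2$, with modulus $K\omega$, $f(0)=0$ and $\nabla f(0)=(0,\alpha)'$, such that for all $r>0$ and $u\ge0$,*

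$$\eta\le\tfrac1{16}\min\bigl\{r,\ 2\max\{1,r/R\}\,u/\alpha\bigr\}\quad\text{implies}\quad f(r/2,\eta)\le u. \tag{2.13}$$

*Proof.* Let $F$ be defined by (2.9) with $\varphi=\Phi$. By (2.10) and (2.11), its gradient and Hessian are bounded. Put

$$f(\xi,\eta)=2\alpha R\,F(2+\xi/R,\ \eta/R).$$

The value and gradient at the origin follow from (2.12). At points a distance $d$ apart, the gradients of $f$ differ by at most $K\alpha\min\{1,d/R\}$. By (1.2), this is at most $K\omega(d)$.

Let $t=u/(2\alpha R)$. By (2.12), the inequality $f(r/2,\eta)\le u$ is equivalent to

$$\eta\le Rt+(R+r/2)\tanh t.$$

The right side is at least $\frac14\max\{R,r\}\min\{t,1\}$, which is at least the bound in (2.13). ∎

**PROPERTY 4.** *Let $\omega$ be a modulus, $\alpha>0$ and $0<s\le r$. There is a pseudo-convex $C^\infty$ function $f$ on $E^2$, with modulus $K\omega$, $f(0)=0$ and $\nabla f(0)=(0,\alpha)'$, such that*

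$$f(r/2,-s/16)\le-c\,s\,B(\alpha,\omega,r,s). \tag{2.14}$$

*Proof.* Put $\beta=\max\{\alpha,\omega(s)/4\}$. By monotonicity there is a unique $D>0$ with

$$b:=\omega(D)=\beta\Bigl(2+\frac r{2D}\Bigr).$$

The choice $\lambda=\min\{1,D/r\}$ shows that

$$B(\alpha,\omega,r,s)\le81\beta\max\{1,r/D\}+b\le163\,b. \tag{2.15}$$

Define

$$\varphi^0(\xi,t)=D\,\Phi\Bigl(2+\frac{r/2-\xi}{D},\ \frac t{bD}\Bigr).$$

At the origin, $\varphi^0=\varphi^0_\xi=0$ and $\varphi^0_t=1/\beta$. From (2.11),

$$\varphi^0_t\ge\frac1b,\quad|\varphi^0_\xi|\le K,\quad|\varphi^0_{\xi\xi}|\le\frac KD,\quad|\varphi^0_{\xi t}|\le\frac K{bD},\quad|\varphi^0_{tt}|\le\frac{2\varphi^0_t}{bD}. \tag{2.16}$$

Since $\Phi(2,0)=0$ and $\Phi(2,\tau)\ge2\tau$ for $\tau\le0$, we also have

$$\varphi^0(r/2,t)\le-s/32\quad\text{implies}\quad t\le-bs/64. \tag{2.17}$$

*Case 1: $\beta=\alpha$.* Define $f$ by (2.9) with $\varphi=\varphi^0$. By (2.10) and (2.16), $|\nabla f|\le Kb$ and $\|\nabla^2f\|\le Kb/D$. Hence $f$ has modulus $K\omega$, by (1.2). Inequality (2.14) follows from (2.15) and (2.17).

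*Case 2: $\beta=\omega(s)/4>\alpha$.* Here $\omega(r)\ge4\beta$, so $D\le r$. We must lower the gradient at the origin from $\beta$ to $\alpha$ while keeping the other properties.

Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put

$$S(T)=\int_0^T\chi(\tau)\,d\tau,\qquad M=3\max|d^2\chi/dT^2|,\qquad X=\frac{4\xi}r,\qquad T=\frac t{s\beta},$$

and define

$$\Psi(X,T)=\sum_{k=0}^N\gamma_k4^{-k}\chi(2^kX)\,S(16^kT),$$

$$P(\xi,t)=\frac s{64M}\Bigl[\Psi(X,T)-M\bigl(\sqrt{1+X^2}-1\bigr)\Bigr],\qquad\varphi=\varphi^0+P.$$

Here $\gamma_k=1$ for $k<N$, and $0\le\gamma_N\le1$. The number $\Psi_T(0,0)=\sum\gamma_k4^k$ can be given any positive value. We choose $N$ and $\gamma_N$ so that $\varphi_t(0,0)=1/\alpha$. Note that $\varphi=\varphi_\xi=0$ at the origin.

The first and second $X$-derivatives of the $k$th term of $\Psi$ vanish unless $\frac12<2^k|X|<1$, and these sets are disjoint. Hence $|\Psi_X|\le K$ and $|\Psi_{XX}|\le M/3$, with $\Psi_{XX}=0$ for $|X|\ge1$. The second derivative of $\sqrt{1+X^2}$ exceeds $1/3$ on $[-1,1]$. Thus $P$ is concave in $\xi$, and

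$$P_t\ge0,\qquad|P_\xi|\le Ks/r\le K,\qquad|P_{\xi\xi}|\le Ks/r^2\le K/D. \tag{2.18}$$

So (2.9) defines a pseudo-convex $f$ with the required value and gradient at the origin. At $\xi=r/2$ we have $\Psi=0$ and $P\ge-s/32$. Therefore (2.14) again follows from (2.15) and (2.17).

It remains to bound the modulus independently of $N$. Let $Q$ be the closed set of points $(\xi,\eta)$ at which $|X|\le1$ and $|T|\le1$, where $t=f(\xi,\eta)$. Outside $Q$ the derivatives $P_t$, $P_{\xi t}$ and $P_{tt}$ vanish. By (2.10), (2.16) and (2.18),

$$|\nabla f|\le Kb\ \text{ on }E^2,\qquad\|\nabla^2f\|\le Kb/D\ \text{ outside }Q. \tag{2.19}$$

At a point of $Q$, the first argument of $\Phi$ in the definition of $\varphi^0$ is at least $2+r/(4D)\ge b/(2\beta)$. The second has absolute value at most $s\beta/(bD)\le2$. Since $\Phi_t\ge\mu\operatorname{sech}^2t$, it follows that $\varphi^0_t\ge c/\beta$ there.

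At such a point, let $l$ be the largest $k\le N$ for which $|X|\le2^{-k}$ and $|T|\le16^{-k}$. The terms with $k>l$ contribute nothing to $\Psi_T$, $\Psi_{XT}$ or $\Psi_{TT}$. If $l\ge1$, the term with $k=l-1$ contributes exactly $4^{l-1}$ to $\Psi_T$. In all cases, therefore,

$$\varphi_t\ge\frac{c\,4^l}\beta,\qquad|P_{\xi t}|\le\frac{K8^l}{r\beta},\qquad|P_{tt}|\le\frac{K64^l}{s\beta^2}.$$

Substituting these bounds, (2.16) and (2.18) into (2.10), we obtain

$$|\nabla f|\le K\beta,\qquad\|\nabla^2f\|\le K(b/D+\beta/s)\qquad\text{on }Q. \tag{2.20}$$

Now take a segment of length $d$. If it meets $Q$, divide it at its first and last points in $Q$. By (2.19) and (2.20), the gradients at its two ends differ by at most

$$K\bigl(bd/D+\beta\min\{1,d/s\}\bigr).$$

For $d\le D$ this is at most $K\omega(d)$, by (1.2). For $d>D$ we use instead the bound $Kb\le K\omega(d)$ from (2.19). ∎

**THEOREM 2.** (*Sharpness.*) *There are absolute constants $K,c>0$ with the following property. Let $a_0,\dots,a_n$ be nonzero vectors that do not span $E^m$. Let $\omega_0,\dots,\omega_n$ be any moduli, let $r>0$ and $u\ge0$, and compute $s^*$ from (2.6) with $\delta=\infty$. Then there are pseudo-convex $C^\infty$ functions $\theta,g_1,\dots,g_n$ on $E^m$, with moduli $K\omega_i$ and with gradients $a_i$ at $x^0=0$, and a point $x$ satisfying (1.4), such that*

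$$\theta(x^0)-\theta(x)\ge c\,s^*B(\alpha_0,\omega_0,r,s^*).$$

*Proof.* We have $s^*\le s(0)=r$. If $s^*=0$, take linear functions and $x=0$. Otherwise put $\sigma_i=2\max\{1,r/R_i\}u_i$. By the minimax theorem,

$$\max\{-a_0'h\mid|h|\le r,\ a_i'h\le\sigma_i\ (i\ge1)\}=\inf_{y\ge0}\Bigl[r\Bigl|a_0+\sum_i y_ia_i\Bigr|+y'\sigma\Bigr]=\alpha_0s^*.$$

Choose a maximizer $h$ in the span of the $a_i$, and a unit vector $w$ orthogonal to that span. Let $f_0$ be given by Property 4 for $(\omega_0,\alpha_0,s^*,r)$. For $i\ge1$, let $f_i$ be given by Property 3 for $(\omega_i,\alpha_i)$. Put

$$\theta(z)=f_0(w'z,\ a_0'z/\alpha_0),\qquad g_i(z)=f_i(w'z,\ a_i'z/\alpha_i),\qquad x=\frac r2\,w+\frac h{16}.$$

Composition with an orthogonal projection preserves pseudo-convexity and the modulus. The gradients at the origin are the $a_i$, and $|x|\le r$. For $i\ge1$ we have $a_i'h/\alpha_i\le\min\{r,\sigma_i/\alpha_i\}$, so (2.13) gives $g_i(x)\le u_i$. Finally, $\theta(x)=f_0(r/2,-s^*/16)$, and (2.14) completes the proof. ∎

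Our first application is the direct counterpart of (1.5).

**THEOREM 3.** (*Lipschitz gradients.*) *Let $\theta,g_1,\dots,g_n$ be quasi-convex on $E^m$, with gradients having Lipschitz constants $L_0,\dots,L_n>0$. Let $a_0\ne0$ and $y\ge0$, and let $x$ satisfy (1.4). Put*

$$\kappa=1+r\max\{L_i/\alpha_i\mid i=0\ \text{or}\ y_ia_i\ne0\},\qquad\varepsilon=r|\nabla_x\psi(x^0,y)|.$$

(a) *If $\varepsilon+4\kappa\,y'u\le\alpha_0^2/(20L_0)$, then*

$$\theta(x^0)-\theta(x)\le9\,\kappa^{1/2}\varepsilon+36\,\kappa^{3/2}\,y'u. \tag{2.21}$$

(b) *Neither exponent can be lowered, whatever constants replace $9$ and $36$. This is so even for $m=3$, $n=1$, pseudo-convex data, and arbitrarily small $\varepsilon$ and $u$.*

*Proof.* (a) Use Theorem 1 with $\omega_i(t)=L_it$, so that $R_i=\alpha_i/(2L_i)$. Then $\alpha_0s\le\varepsilon+4\kappa\,y'u$, and hence $20L_0s\le\alpha_0$. For $\lambda=\kappa^{-1/2}$ the bracket in (2.7) is at most $3\alpha_0\kappa^{1/2}$.

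(b) Use Theorem 2 with unit vectors $a_0,a_1$, with $\omega_0(t)=\omega_1(t)=t$, and with $r\ge1$. Then $B\ge2r^{1/2}$, and for the resulting functions we may take $\kappa=1+Kr$.

First let $a_1=-a_0$ and $0<u\le\frac14$. Then $s^*=4ru$ is attained at $y=1$, where $\varepsilon=0$. We obtain $\theta(x^0)-\theta(x)\ge c\,r^{3/2}yu$.

Next let $u=0$, let $a_1$ make a small positive angle with $-a_0$, and let $y$ minimize $|a_0+ya_1|$. Then $s^*=\varepsilon>0$, and $\theta(x^0)-\theta(x)\ge c\,r^{1/2}\varepsilon$.

In both examples $r$ is arbitrarily large, and for each $r$ the error can be made arbitrarily small. ∎

For instance, let $x^0$ be a strictly feasible stationary point of the barrier function $\theta-\tau\sum\log(-g_i)$, where $\tau>0$. Take $u_i=-g_i(x^0)$ and $y_i=\tau/u_i$. Under the hypotheses of (a), no feasible point within distance $r$ improves on $x^0$ by more than $36\kappa^{3/2}n\tau$. The familiar bound for convex programs is $n\tau$.

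Our second application concerns exact penalties. Outside the convex and invex cases, exactness is usually derived from a constraint qualification or a second-order condition, as in Han and Mangasarian [5]. Neither is needed here. The "if" part below is classical [5].

**THEOREM 4.** (*Exact penalty.*) *Let $\theta$ be pseudo-convex and the $g_i$ quasi-convex on the open convex set $C$, all continuously differentiable, and let $x^0$ be feasible. Then (1.3) holds for some $y$ if and only if, for every compact $Z\subset C$, there is an $M\ge0$ such that*

$$\theta(x)+M\sum_i g_i(x)_+\ge\theta(x^0)\qquad\text{for all }x\in Z. \tag{2.22}$$

*Proof.* Assume (1.3). If $a_0=0$, take $M=0$. Otherwise enlarge $Z$ to a compact convex subset of $C$ containing $x^0$, and let $r>0$ bound its diameter. Choose $\delta>0$ so that the closed $2\delta$-neighborhood of $Z$ lies in $C$. The gradients are uniformly continuous there, so Theorem 1 applies on the interior of this neighborhood.

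For $x\in Z$ take $u_i=(g_i(x)-g_i(x^0))_+$. By (1.3) and (2.6), $s\le M_1\sum g_i(x)_+$, with $M_1>0$ independent of $x$. Where $5s\le\delta$, inequality (2.7) with $\lambda=1$ gives (2.22) for a fixed $M$. At the other points of $Z$ we have $\sum g_i(x)_+\ge\delta/(5M_1)$. Since $\theta$ is bounded on $Z$, a larger $M$ covers these points too.

Conversely, apply (2.22) on a ball about $x^0$ and take directional derivatives. We find that $a_0'h\ge0$ whenever $a_i'h\le0$ for all $i$ with $g_i(x^0)=0$. Farkas' lemma gives (1.3). ∎

## 3. Remarks on the estimates

Theorem 1 assumes more than [12, Theorem 1], which allows an arbitrary convex $C$ and merely differentiable functions. We have not treated points on the boundary of the region of quasi-convexity. As for differentiability, it does not by itself give any estimate that is linear in the constraint violation.

To see this, define $g$ by (2.9) with

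$$\varphi(\xi,t)=\begin{cases}t+t^{1/2}\xi-(-\xi-t^{1/2})_+^2-(\xi-t^{1/4})_+^2,&t\ge0,\\[2pt] t-(1+|t|^{1/2})\,\xi^2,&t\le0.\end{cases}$$

This $\varphi$ is continuous and concave in $\xi$. For $t\ne0$ it is continuously differentiable, with $\varphi_t\ge\frac12$. Hence $g$ is continuous and quasi-convex on $E^2$, and differentiable off the parabola $\eta=-\xi^2$.

Near a point of the parabola with $\xi\ne0$, the quantity $|\varphi(\xi,t)+\xi^2|$ is at least a positive multiple of $|t|^{1/2}$. So $g=O((\eta+\xi^2)^2)$ there, and $g$ is differentiable at that point with gradient zero. At the origin, $g=\eta+o(|\xi|)$. Thus $g$ is differentiable everywhere, and for $\theta=-\eta$ the origin satisfies (1.3) with $y=1$. Yet at the point $(t^{1/4},\,t+t^{3/4})$ we have $g=t$ and $\theta<-t^{3/4}$. So (2.22) fails on every neighborhood of the origin.

For Hölder moduli $\omega_i(t)=L_it^\gamma$, $0<\gamma\le1$, the factor $K$ in the moduli of Theorem 2 can be removed. Apply that theorem to $\omega_i/K$. This changes $R_i$, $s^*$ and $B$ by factors bounded in terms of $\gamma$ alone. For nonzero gradients that do not span $E^m$, the right side of (2.8) is therefore the exact order of the worst case in each Hölder class. For small errors and large $r$, the coefficient of $y'u$ grows like $r^{(1+2\gamma)/(1+\gamma)}$.

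Finally, the proofs of Theorem 1 and Theorem 3(a) use no compactness. They hold without change in any real Hilbert space.
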